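\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\proof}{\par\noindent{\bf Proof: }}
\newcommand{\QED}{\quad$\blacksquare$\par\medskip}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}

\title{Nonmonotonic Logics and Total Choice Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann characterized, by five properties, the consequence operations
given by a choice function that is defined on the definable sets of
models, preserves definability, and satisfies Contraction, Coherence and
Local Monotonicity. We characterize, for an arbitrary language, the
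operations given by such functions defined on {\em all} sets of models,
both with and without preservation of definability.
Without it, they are the operations that satisfy Inclusion and a
generalization of Loop to arbitrary families of sets of assumptions.
They are also exactly the operations given by qualitative measures, and
those given by well-founded partial orders.
With it, they are the operations that satisfy Inclusion, Idempotence and
one further property of families, whose one-element case amounts to
Lehmann's three monotonicity properties.
Over an infinite language, families as large as the language are
sufficient and, in general, necessary.
Every operation of the first class, on any set of atoms, extends
conservatively to the classical connectives. For finitely many atoms the
converse holds too. Lehmann's five properties do not guarantee such an
extension, even for four atoms.
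\end{abstract}

\section{Introduction}
This paper studies nonmonotonic deduction in Tarski's abstract setting.
A language is a bare set, and a logic is a map from sets of assumptions
to sets of conclusions. Neither connectives nor compactness are assumed
unless we say so. We work in ZFC.

Lehmann~\cite{Leh01} proposed to conclude from $A$ whatever holds in the
models of $A$ selected by a choice function. He motivated this semantics,
and compared it with a semantics of qualitative measures, under the
assumption that every set of models is definable. His main theorem drops
that assumption, but covers only functions whose arguments and values are
definable sets. He left open the comparison with measures in general. He
also asked whether connectives can be added conservatively over infinitely
many atoms.

We shall prove representation theorems for choice functions defined on all
sets of models, with no restriction on the language. One of them removes
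the restriction on the arguments, and the other removes both restrictions.
They determine the logics given by qualitative measures, which turn out
not to be those of Lehmann's theorem. They also lead to a correction of his
conservative extension theorem, and to a form of it valid for any set of
atoms.

\section{Choice Functions on Definable Sets}
\label{sec:back}
Let $\cL$ be a non-empty set. An {\em operation} is a map
$\cC:2^{\cL}\to 2^{\cL}$, and a {\em theory} is a set $T$ with
$\cC(T)=T$. We write $\cC(A,B)$ for $\cC(A\cup B)$ and omit braces around
single formulas. We call $\cC$ a {\em Lehmann operation} if it has the
following five properties.
\[
\begin{array}{ll}
\textbf{Inclusion} & A\subseteq\cC(A)\\
\textbf{Idempotence} & \cC(\cC(A))=\cC(A)\\
\textbf{Cautious Monotonicity} &
 A\subseteq B\subseteq\cC(A)\Rightarrow\cC(A)\subseteq\cC(B)\\
\textbf{Conditional Monotonicity} & \cC(A,B)\subseteq\cC(\cC(A),B)\\
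\textbf{Threshold Monotonicity} &
 \cC(A)\subseteq B\subseteq D\Rightarrow\cC(B)\subseteq\cC(D)
\end{array}
\]
Such an operation satisfies Cumulativity: $A\subseteq B\subseteq\cC(A)$
implies $\cC(B)=\cC(A)$ \cite[Lemma~1]{Leh01}. An operation is
{\em weakly compact} if $\cC(A)=\cL$ implies $\cC(B)=\cL$ for some finite
$B\subseteq A$.

Let $\cM$ be a set of models with an arbitrary satisfaction relation
${\models}\subseteq\cM\times\cL$. Distinct models may satisfy the same
formulas. We write $\wh A$ for the set of models of $A\subseteq\cL$, and
$\ov X$ for the set of formulas true throughout $X\subseteq\cM$. We
abbreviate $\ov{\{x\}}$ to $\ov x$. The sets $\wh A$ are the
{\em definable} sets. Whenever models are themselves sets of formulas,
satisfaction is membership.

Let $\cD\subseteq2^{\cM}$ contain the definable sets. By a
{\em choice function on} $\cD$ we always mean a map $f:\cD\to2^{\cM}$ that
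satisfies, for $X,Y\in\cD$:
\[
\begin{array}{ll}
\textbf{Contraction} & f(X)\subseteq X\\
\textbf{Coherence} & X\subseteq Y\Rightarrow X\cap f(Y)\subseteq f(X)\\
\textbf{Local Monotonicity} &
 f(Y)\subseteq X\subseteq Y\Rightarrow f(X)\subseteq f(Y).
\end{array}
\]
By Coherence, the last inclusion is in fact an equality. The function is
{\em total} if $\cD=2^{\cM}$. It {\em defines} the operation
$\cC(A)=\ov{f(\wh A)}$. It {\em preserves definability} if every
$f(\wh A)$ is definable, that is, if $f(\wh A)=\wh{\cC(A)}$. When we say
that an operation is defined by a structure of some kind, the choice of
$\cM$ and $\models$ is free.

\begin{theorem}[Lehmann {\cite[Theorem 4]{Leh01}}]
\label{the:leh}
An operation is a Lehmann operation iff it is defined by a
definability-preserving choice function on the definable sets.
\end{theorem}

A relation $\prec$ on $\cM$ gives a map $\min$, where $\min(X)$ is the set
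of those $x\in X$ for which no $y\in X$ has $y\prec x$. We say that
$\prec$ defines $\cC$, or preserves definability, if $\min$ does. This is
the semantics of Shoham~\cite{Sho}. The relation is {\em smooth on} $X$ if
every element of $X-\min(X)$ is above an element of $\min(X)$. It is
{\em smooth} if it is smooth on all definable sets. If it is smooth on all
members of $\cD$, then $\min$ is a choice function on $\cD$. In particular
a well-founded strict partial order gives a total choice function.

\section{Plan of this work}
Section~\ref{sec:prop} introduces two properties of families of sets of
assumptions, Generalized Loop and Joint Monotonicity.
Section~\ref{sec:sem} builds a total choice function from an operation,
and collects the facts needed about measures. The main results are
Theorems~\ref{the:total} and~\ref{the:dp} in Section~\ref{sec:rep}. They
match the two properties with total choice functions, respectively without
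and with preservation of definability. Theorem~\ref{the:fin} places the
finite families between these results and Theorem~\ref{the:leh}.
Section~\ref{sec:further} shows how large the families must be, and then
treats the connectives. Section~\ref{sec:prev} compares the results with
earlier work, and Section~\ref{sec:conc} concludes.

\section{Families of Sets of Assumptions}
\label{sec:prop}
Fix an operation $\cC$. Each set $B$ may be read as a rule: once all of
$B$ has been accepted, accept $\cC(B)$. Our properties concern what can be
reached by applying the rules of some family without ever retracting a
conclusion.

\begin{definition}
A set $S\subseteq\cL$ {\em violates} $B$ if $B\subseteq S$ and
$\cC(B)\not\subseteq S$. For $\cF\subseteq2^{\cL}$, the set $S$ is
$\cF$-{\em closed} if it violates no member of $\cF$. The least
$\cF$-closed superset of $B$ is denoted by $\cF^*(B)$. The family $\cF$
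{\em leads to} $A$ if $A\subseteq\cF^*(B)$ for every $B\in\cF$.
\end{definition}

The least set exists because $\cF$-closed sets are closed under
intersections. Our first property says that sets of assumptions which can
all be reached from one another have the same consequences.

\medskip\noindent{\bf Generalized Loop.}
If $\cF$ leads to each of its members, then $\cC$ is constant on $\cF$.

\medskip\noindent
For the second, suppose that $\cF$ leads to $A$. Then, intuitively, $A$ is
at least as normal as any $B\in\cF$. A situation that is normal for $A$ and
satisfies $B$ should therefore be normal for $B$.

\medskip\noindent{\bf Joint Monotonicity.}
If $\cF$ leads to $A$, $B\in\cF$ and $\cC(A)\cup B\subseteq D$, then
$\cC(B)\subseteq\cC(D)$.

\medskip\noindent
Under Inclusion, $\{B\}^*(B)=\cC(B)$. The one-element case of Joint
Monotonicity is then
\begin{equation}
\label{eq:one}
A\subseteq\cC(B),\ \ \cC(A)\cup B\subseteq D
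\ \Rightarrow\ \cC(B)\subseteq\cC(D).
\end{equation}

\begin{lemma}
\label{le:one}
An operation is a Lehmann operation iff it satisfies Inclusion,
Idempotence and~(\ref{eq:one}).
\end{lemma}
\proof
For a Lehmann operation, the hypotheses of~(\ref{eq:one}) give
\[
\cC(B)=\cC(A,B)\subseteq\cC(\cC(A),B)\subseteq\cC(D),
\]
by Cumulativity, Conditional Monotonicity and Threshold Monotonicity in
turn. Conversely, substitute for $(A,B,D)$ in~(\ref{eq:one}) the triples
$(B,A,\cC(B))$, $(A,A\cup B,\cC(A)\cup B)$ and $(A,B,D)$. With Inclusion
and Idempotence, these give Cautious, Conditional and Threshold
Monotonicity respectively.
\QED

Recall the property {\bf Loop} of~\cite{KLM,Mak94}: if
$A_{i+1}\subseteq\cC(A_i)$ for all $i$ modulo $n$, then all the
$\cC(A_i)$ are equal.

\begin{lemma}
\label{le:loop}
Assume Inclusion.
\begin{enumerate}
\item Loop is equivalent to Generalized Loop for finite families. It
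implies Idempotence.
\item Assume Generalized Loop. If $A\in\cF$ and $\cF$ leads to $A$, then
$\cC(A)$ is $\cF$-closed.
\end{enumerate}
\end{lemma}
\proof
1. A cycle as in Loop leads to each of its members, so Generalized Loop
for finite families implies Loop. The cycle $A,\cC(A)$ gives Idempotence.

Now assume Loop, and let a finite non-empty $\cF$ lead to each of its
members. Draw an arrow from $B$ to $B'$ when $B'\subseteq\cC(B)$, and take
a strongly connected component that no arrow leaves. By Loop, $\cC$ has a
constant value $T$ on it. Every member of $\cF$ included in $T$ is in the
component, so $T$ is $\cF$-closed. Since $T$ includes one member of $\cF$,
it includes all. Hence the component is all of $\cF$.

2. Let $S=\cF^*(A)$ and $\cG=\{B\in\cF\mid B\subseteq S\}$. For $B\in\cG$
we have $\cG^*(B)\subseteq S$, so $\cG^*(B)$ includes no member of
$\cF-\cG$. It is therefore $\cF$-closed, and so includes $A$, and then
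$S$. Thus $\cG^*(B)=S$ for all $B\in\cG$, and $\cG$ leads to each of its
members. By Generalized Loop, $\cC(B)=\cC(A)$ for all $B\in\cG$. So
$\cC(A)$ is $\cG$-closed, and $S=\cG^*(A)\subseteq\cC(A)\subseteq S$.
\QED

\section{Two semantics on all sets of models}
\label{sec:sem}
\subsection{Total choice functions}
Fix $\cC$, $\cM$ and $\models$. For a family $\cF$, let
$U(\cF)=\bigcup_{B\in\cF}\wh B$. A model $x$ {\em respects} $\cF$ if
$\ov x$ is $\cF$-closed. The family $\cF$ is {\em absorbed} by
$X\subseteq\cM$ if every element of $U(\cF)$ that respects $\cF$ lies in
$X$. Let $H(X)$ be the union of all families absorbed by $X$, and put
\begin{equation}
\label{eq:F}
F(X)=\{x\in X\mid x\mbox{ respects }H(X)\}.
\end{equation}

\begin{lemma}
\label{le:F}
The map $F$ is a total choice function. The family $H(X)$ is absorbed by
$X$, and contains every $B$ such that $\wh B\subseteq U(H(X))$. For every
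$A$, we have $A\in H(\wh A)$ and $F(\wh A)\subseteq\wh{\cC(A)}$.
\end{lemma}
\proof
Suppose $x\in U(H(X))$ respects $H(X)$. Then $x\in U(\cF)$ for some $\cF$
absorbed by $X$, and $x$ respects $\cF$, so $x\in X$. Thus $H(X)$ is
absorbed by $X$. Adding a set $B$ with $\wh B\subseteq U(H(X))$ leaves
$U(H(X))$ unchanged and can only shrink the set of models that respect the
family. The enlarged family is still absorbed, so $B\in H(X)$. The family
$\{A\}$ is absorbed by $\wh A$, which gives the last two claims.

Contraction is clear. If $X\subseteq Y$, then $H(X)\subseteq H(Y)$, which
gives Coherence. Suppose $F(Y)\subseteq X\subseteq Y$. An element of
$U(H(Y))$ that respects $H(Y)$ lies in $Y$, hence in $F(Y)$, hence in $X$.
So $H(Y)$ is absorbed by $X$. Therefore $H(X)=H(Y)$ and
$F(X)\subseteq F(Y)$.
\QED

The next lemma connects absorption, which is semantic, with the notions of
Section~\ref{sec:prop}.

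\begin{lemma}
\label{le:leads}
Assume Inclusion and one of the following:
\begin{enumerate}
\item[(i)] $\cM$ is the set of all theories of $\cC$;
\item[(ii)] the union of two definable sets is always definable, and $\cC$
is defined by a definability-preserving choice function $f$ on the
definable sets.
\end{enumerate}
Then $H(\wh A)$ leads to $A$, for every $A$.
\end{lemma}
\proof
Let $H=H(\wh A)$, $B\in H$ and $S=H^*(B)$. Since $\wh S\subseteq\wh B$,
Lemma~\ref{le:F} gives $S\in H$. As $S$ does not violate itself, it is a
theory. We must show that $A\subseteq S$.

In case (i), $S$ is a model that lies in $U(H)$ and respects $H$. So
$S\in\wh A$.

In case (ii), $\ov{\wh S}\subseteq\cC(S)=S$ by Contraction, so it suffices
to show $\wh S\subseteq\wh A$. As $\wh S\subseteq U(H)$, it is enough that
every $x\in\wh S$ respect $H$. Let $x$ satisfy $B'\in H$, and let
$E=\ov{\wh S\cup\wh{B'}}$. Then $\wh E=\wh S\cup\wh{B'}$, so $E\in H$ by
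Lemma~\ref{le:F}. Also $E\subseteq\ov{\wh S}\subseteq S$. Hence
$\cC(E)\subseteq S$, and $x\in\wh{\cC(E)}=f(\wh E)$. By Coherence
$x\in f(\wh{B'})$, so $x$ satisfies $\cC(B')$.
\QED

\subsection{Qualitative measures}
Following~\cite{Leh01}, who adapts~\cite{FH}, a {\em qualitative measure}
is a relation $>$ on $2^{\cM}$ such that:
\begin{enumerate}
\item[(Q1)] $>$ is irreflexive and transitive;
\item[(Q2)] $W\supseteq X>Y\supseteq Z$ implies $W>Z$;
\item[(Q3)] $\bigcup_iX_i>\emptyset$ implies $X_i>\emptyset$ for some $i$;
\item[(Q4)] $X\cup Y>Y$ implies $X>Y$;
\item[(Q5)] if $X>Y_i$ for all $i$ in a non-empty index set, then
$X>\bigcup_iY_i$.
\end{enumerate}
It defines the operation in which $a\in\cC(A)$ iff
$\wh A\cap\wh a>\wh A-\wh a$ or $\wh A\not>\emptyset$. The set of
{\em heavy} elements of $X$ is $h(X)=\{x\in X\mid X\not>\{x\}\}$.

The following lemma contains the part of the argument
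of~\cite[Theorem~3]{Leh01} that we need. The provisos matter: if
$\wh A\not>\emptyset$, then $\cC(A)=\cL$ although $h(\wh A)=\wh A$.

\begin{lemma}
\label{le:heavy}
The map $h$ satisfies Contraction and Coherence. If $Y>\emptyset$, then
$h(Y)>Y-h(Y)$, and $h(X)=h(Y)$ whenever $h(Y)\subseteq X\subseteq Y$. If
$\wh A>\emptyset$, then $\cC(A)=\ov{h(\wh A)}$.
\end{lemma}
\proof
Contraction is clear, and Coherence follows from (Q2). If $Y>\emptyset$,
then (Q5) gives $Y>Y-h(Y)$, and (Q4) gives $h(Y)>Y-h(Y)$. If
$h(Y)\subseteq X\subseteq Y$, then by (Q2) no element of $X-h(Y)$ is heavy
in $X$. With Coherence this gives $h(X)=h(Y)$.

Let $\wh A>\emptyset$. If $h(\wh A)\subseteq\wh a$, then
$\wh A\cap\wh a>\wh A-\wh a$, by what precedes and (Q2). Conversely, that
inequality and (Q2) show that no element of $\wh A-\wh a$ is heavy in
$\wh A$.
\QED

\section{Representation results}
\label{sec:rep}
A {\em list} is a sequence $\sigma=(S_\alpha)_{\alpha\le\lambda}$ of
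subsets of $\cL$, where $\lambda$ is an ordinal and $S_\lambda=\cL$. We
write $\sigma(A)$ for its first term that includes $A$. An empty
intersection of subsets of $\cL$ is $\cL$.

\begin{theorem}
\label{the:total}
For any operation $\cC$ on any language, the following are equivalent:
\begin{enumerate}
\item $\cC$ satisfies Inclusion and Generalized Loop;
\item $\cC$ is defined by a total choice function;
\item there is a set $\Sigma$ of lists such that
$\cC(A)=\bigcap_{\sigma\in\Sigma}\sigma(A)$ for all $A$;
\item $\cC$ is defined by a well-founded strict partial order;
\item $\cC$ is defined by a qualitative measure.
\end{enumerate}
\end{theorem}
\proof
We begin with soundness, that is, $5\Rightarrow1$. Inclusion follows from
Lemma~\ref{le:heavy}, since $\cC(A)$ is $\cL$ or $\ov{h(\wh A)}$. Let
$\cF$ lead to each of its members, and put $Y=U(\cF)$. If
$Y\not>\emptyset$, then by (Q2) $\cC$ has the constant value $\cL$ on
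$\cF$.

Otherwise $h(Y)>\emptyset$, by Lemma~\ref{le:heavy} and (Q2). By (Q3) there
is $y\in h(Y)$ with $\{y\}>\emptyset$. Lemma~\ref{le:heavy} also gives, for
$B\in\cF$,
\begin{equation}
\label{eq:hv}
x\in h(Y)\cap\wh B,\ \ \wh B>\emptyset\ \Rightarrow\ x\in\wh{\cC(B)}.
\end{equation}
For $x=y$ the second hypothesis follows from the first. So $y$ respects
$\cF$. It satisfies one member of $\cF$, and therefore all of them. Hence
$\wh B>\emptyset$ for every $B\in\cF$. By~(\ref{eq:hv}), every $x\in h(Y)$
now respects $\cF$, and so satisfies all its members. Thus
$h(Y)\subseteq\wh B\subseteq Y$, and $\cC(B)=\ov{h(Y)}$, for every
$B\in\cF$.

$1\Rightarrow2$. Take the theories as models and define $F$
by~(\ref{eq:F}). By Lemmas~\ref{le:F} and~\ref{le:leads}, the family
$H(\wh A)$ contains $A$ and leads to $A$. By Lemma~\ref{le:loop}, $\cC(A)$
is a theory and is $H(\wh A)$-closed. So
$\cC(A)\in F(\wh A)\subseteq\wh{\cC(A)}$, and therefore
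$\ov{F(\wh A)}=\cC(A)$.

$2\Rightarrow3$. This step is the decomposition of a choice function into
well-orders, due to~\cite{AM} for finite sets and to~\cite{DKS} in general.
We follow the argument of~\cite{Dan}. Let $f$ be a total choice function
that defines $\cC$. Fix $A$ and $x\in f(\wh A)$. We choose models
$x_\alpha$ by recursion, so that
$R_\alpha=\cM-\{x_\beta\mid\beta<\alpha\}$ includes $\wh A$ and
$x_\alpha\in f(R_\alpha)$. If $f(R_\alpha)\not\subseteq\wh A$, choose
$x_\alpha\in f(R_\alpha)-\wh A$ and continue. Otherwise
$x\in f(R_\alpha)$ by Local Monotonicity, and we put $x_\alpha=x$ and stop.
The chosen models are distinct, so the process stops.

Let $\sigma$ be the list of the sets $\ov{x_\alpha}$, followed by $\cL$.
Then $\sigma(A)=\ov x$. For any $B$, if $x_\beta$ is the first chosen model
in $\wh B$, then $\wh B\subseteq R_\beta$, and $x_\beta\in f(\wh B)$ by
Coherence. So $\cC(B)\subseteq\sigma(B)$, which also holds if there is no
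such model. Let $\Sigma$ contain one such list for each pair $(A,x)$.

$3\Rightarrow4$. Take as models the pairs $(\sigma,\alpha)$, where
$\sigma\in\Sigma$ and $\alpha$ is a position in $\sigma$. Let this model
satisfy the formulas in the term at that position. Put
$(\sigma,\alpha)\prec(\tau,\beta)$ iff $\sigma=\tau$ and $\alpha<\beta$.
The minimal models of $A$ are the positions at which the lists first
include $A$.

$4\Rightarrow5$. Put $X>Y$ iff $X\ne\emptyset$ and every element of $Y$ is
above some element of $X$. A minimal element of $X$ shows that $X\not>X$.
Transitivity, (Q2), (Q3) and (Q5) are immediate. If $X\cup Y>Y$, then
$\min(X\cup Y)$ is a non-empty subset of $X-Y$, and every element of $Y$ is
above one of its elements. This gives (Q4). Finally, $\wh A>\emptyset$ iff
$\wh A\ne\emptyset$, and in that case $\wh A\cap\wh a>\wh A-\wh a$ iff
$\min(\wh A)\subseteq\wh a$.
\QED

We now retain preservation of definability.

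\begin{theorem}
\label{the:dp}
For any operation $\cC$ on any language, the following are equivalent:
\begin{enumerate}
\item $\cC$ satisfies Inclusion, Idempotence and Joint Monotonicity;
\item $\cC$ is defined by a definability-preserving total choice function;
\item $\cC$ is defined by a qualitative measure for which every non-empty
set is greater than $\emptyset$ and every $h(\wh A)$ is definable.
\end{enumerate}
Suppose, moreover, that these conditions hold, and that $f$ is a
definability-preserving choice function on the definable sets of some $\cM$
that defines $\cC$. If the union of two definable sets is always definable,
then $f$ itself extends to a total choice function on $\cM$.
\end{theorem}
\proof
$2\Rightarrow1$. Let $f$ be the function. Inclusion and Idempotence follow
from Theorem~\ref{the:leh}. Let $\cF$ lead to $A$, and put
$Y=\wh A\cup U(\cF)$. By Coherence, every $x\in f(Y)$ respects $\cF$. If
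such an $x$ satisfies a member of $\cF$, it therefore satisfies $A$. So
$f(Y)\subseteq\wh A\subseteq Y$, and
\[
\wh{\cC(A)}=f(\wh A)\subseteq f(Y).
\]
Let $B\in\cF$ and $\cC(A)\cup B\subseteq D$. Every model of $D$ lies in
$f(Y)$ and satisfies $B$, so it satisfies $\cC(B)$. Hence
$\cC(B)\subseteq\ov{\wh D}\subseteq\cC(D)$.

$1\Rightarrow2$, and the last claim. Take for $\cM$ either the set of
theories or the set given in the last claim, and define $F$
by~(\ref{eq:F}). We show that $F(\wh A)=\wh{\cC(A)}$. One inclusion is in
Lemma~\ref{le:F}.

Let $x\in\wh{\cC(A)}$. Then $\ov x$ is a theory. This is clear for the
first choice of $\cM$. For the second, $x\in f(\wh A)$ and
$x\in\wh{\ov x}\subseteq\wh A$, so $x\in f(\wh{\ov x})$ by Coherence, and
$\cC(\ov x)\subseteq\ov x$. By Lemma~\ref{le:leads}, $H(\wh A)$ leads to
$A$. If $x$ satisfies $B\in H(\wh A)$, then Joint Monotonicity with
$D=\ov x$ gives $\cC(B)\subseteq\ov x$. So $x\in F(\wh A)$.

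For the second choice of $\cM$ we have shown that $F$ extends $f$. For the
first, $\cC(A)$ is itself a model, so $\ov{\wh{\cC(A)}}=\cC(A)$ and $F$
defines $\cC$.

$3\Rightarrow2$. By Lemma~\ref{le:heavy}, $h$ is the required function.

$2\Rightarrow3$. Let $\cM'=\{z\mid f(\{z\})\ne\emptyset\}$. By Coherence
$f(X)\subseteq\cM'$, so $f(X\cap\cM')=f(X)$ for all $X$. The restriction of
$f$ to subsets of $\cM'$ therefore still defines $\cC$ and preserves
definability. By Local Monotonicity, it sends non-empty sets to non-empty
sets. For any such total choice function, the relation given by
\[
X>Y\ \mbox{ iff }\ X\ne\emptyset\mbox{ and }Y\cap f(X\cup Y)=\emptyset
\]
is a qualitative measure with $h=f$
\cite[Theorem~2 and Lemma~3]{Leh01}. That fact concerns only sets, and its
proof makes no use of definability. By Lemma~\ref{le:heavy}, the measure
defines $\cC$.
\QED

By Lemma~\ref{le:one}, Theorem~\ref{the:leh} is the counterpart of
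Theorem~\ref{the:dp} for one-element families. For finite families it is
enough to consider chains.

\medskip\noindent{\bf Chain Monotonicity.}
If $n\ge0$, $B_{i+1}\subseteq\cC(B_i)$ for all $i<n$,
$A\subseteq\cC(B_n)$ and $\cC(A)\cup B_0\subseteq D$, then
$\cC(B_0)\subseteq\cC(D)$.

\begin{theorem}
\label{the:fin}
For an operation $\cC$ that satisfies Inclusion and Idempotence, the
following are equivalent:
\begin{enumerate}
\item $\cC$ satisfies Joint Monotonicity for finite families;
\item $\cC$ satisfies Chain Monotonicity;
\item $\cC$ is defined by a definability-preserving smooth strict partial
order;
\item $\cC$ is defined by a definability-preserving choice function on the
finite unions of definable sets.
\end{enumerate}
Moreover, every Lehmann operation is defined by a definability-preserving
smooth irreflexive relation.
\end{theorem}
\proof
The proof of $2\Rightarrow1$ in Theorem~\ref{the:dp} applies $f$ only to
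definable sets and to $Y$, so it gives $4\Rightarrow1$. For
$1\Rightarrow2$, note that $\{B_0,\dots,B_n\}$ leads to $A$.

$2\Rightarrow3$. Take the theories as models. Put $T\lhd S$ if $S$ violates
some $B$ with $\cC(B)=T$, and let $\prec$ be the transitive closure of
$\lhd$. We claim that
\begin{equation}
\label{eq:claim}
T\prec S,\ \ A\subseteq T\ \Rightarrow\ \cC(A)\not\subseteq S.
\end{equation}
Indeed there are $B_0,\dots,B_n$ such that $S$ violates $B_0$, each
$\cC(B_i)$ with $i<n$ violates $B_{i+1}$, and $\cC(B_n)=T$. If
$\cC(A)\subseteq S$, Chain Monotonicity gives
$\cC(B_0)\subseteq\cC(S)=S$, a contradiction.

Taking $A=T$ in~(\ref{eq:claim}) shows that $\prec$ is irreflexive.
By~(\ref{eq:claim}), every element of $\wh{\cC(A)}$, including $\cC(A)$
itself, is minimal in $\wh A$. Every other $S\in\wh A$ violates $A$, so
$\cC(A)\lhd S$. Hence $\prec$ is smooth, $\min(\wh A)=\wh{\cC(A)}$, and
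$\prec$ defines $\cC$. The same argument with $\lhd$ in place of $\prec$
uses only the case $n=0$, which is~(\ref{eq:one}). This proves the last
claim.

$3\Rightarrow4$. It suffices to show that a strict partial order smooth on
$X$ and on $Y$ is smooth on $X\cup Y$. Given, say, $z\in X$, choose
$x\in\min(X)$ with $x\preceq z$. If $x$ is not minimal in $X\cup Y$, some
element of $Y$ is below $x$, and so is some $y\in\min(Y)$. Nothing in $X$
is below $y$, since it would be below $x$. So $y\in\min(X\cup Y)$ and
$y\prec z$.
\QED

These conditions imply Loop. Given a cycle, apply Chain Monotonicity from
$B_0=A_{i+1}$ around the cycle to $A=A_i$, with $D=\cC(A_i)$. This gives
$\cC(A_{i+1})\subseteq\cC(A_i)$ for every $i$.

\section{Properties of the operations}
\label{sec:further}
\subsection{The size of the families}
On a finite language all families are finite. There, Loop may replace
Generalized Loop in Theorem~\ref{the:total}, and Theorems~\ref{the:dp}
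and~\ref{the:fin} describe the same operations. The next theorem shows
what is needed in general.

\begin{theorem}
\label{the:size}
\begin{enumerate}
\item If $\cL$ is infinite, each of Generalized Loop and Joint Monotonicity
follows from its restriction to families of cardinality at most $|\cL|$.
\item For every cardinal $\kappa\ge3$ there is a weakly compact Lehmann
operation $\cC$, on a language of cardinality $\kappa+1$, that fails
Generalized Loop. Yet on any set of fewer than $\kappa$ arguments, $\cC$
agrees with an operation defined by a definability-preserving well-founded
strict partial order. For infinite $\kappa$, $\cC$ also satisfies Chain
Monotonicity.
\item There is a Lehmann operation on four formulas that satisfies
Generalized Loop but not Chain Monotonicity.
\end{enumerate}
\end{theorem}
\proof
1. The set $\cF^*(B)$ is obtained from $B$ by repeatedly choosing a
violated member $B'$ and adding $\cC(B')$, with unions at limit stages.
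Each step adds a formula, so the family $\cF_B$ of members used has
cardinality at most $|\cL|$. Any two members of $\cF$ lie in a subfamily
$\cG$ of cardinality at most $|\cL|$ that includes $\cF_B$ for every
$B\in\cG$. Then $\cG^*(B)=\cF^*(B)$ for $B\in\cG$, so $\cG$ leads to
everything to which $\cF$ leads. Apply the restricted property to $\cG$.

2. First let $\kappa=n$ be finite. Let $\cL={\mathbb Z}_n\cup\{s\}$, and
take as models $\{s\}$ and the sets $m_k=\{k,k+1\}$. The definable sets are
$\cM$, the pairs $\wh k=\{m_{k-1},m_k\}$, the singletons and $\emptyset$.
Put $f(\cM)=\{\{s\}\}$ and $f(\wh k)=\{m_k\}$, and let $f$ be the identity
on the other definable sets.

If $X\subsetneq Y$ are definable, then either $X$ has at most one element,
or $Y=\cM$ and $X\cap f(Y)=\emptyset$. This gives Coherence. If also
$f(Y)\subseteq X$, then $X=f(Y)$, which gives Local Monotonicity. By
Theorem~\ref{the:leh}, $f$ defines a Lehmann operation $\cC$. Since
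$\cC(k)=\{k,k+1\}$, Loop fails. For any $j$, the linear order
\[
\{s\}\prec m_{j-1}\prec m_{j-2}\prec\dots\prec m_{j+1}\prec m_j
\]
preserves definability, and its operation agrees with $\cC$ except at
$\{j\}$. A set of fewer than $n$ arguments omits some $\{j\}$.

Now let $\kappa$ be infinite and $\cL=\kappa\cup\{s\}$, where $s$ is not an
ordinal. Take as models $\{s\}$, the set $\kappa$, and the intervals
$[\alpha,\beta]$ with $\alpha<\beta<\kappa$. Put
\[
\cC(\emptyset)=\{s\},\qquad\cC(\{\gamma\})=\{\gamma,\gamma+1\},\qquad
\cC(A)=\ov{\wh A}\ \mbox{ otherwise}.
\]
If $A\subseteq\kappa$ has at least two elements, then $\cC(A)$ is
$[\min A,\sup A]$ when $A$ is bounded in $\kappa$, and $\kappa$ when it is
not. Also $\cC(A)=\cL$ iff $A$ contains $s$ and an ordinal, so $\cC$ is
weakly compact.

Let $\cF$ be the family of non-empty subsets of $\kappa$. By transfinite
induction, an $\cF$-closed set that contains $\alpha$ contains every
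$\beta$ with $\alpha\le\beta<\kappa$. It therefore includes $\kappa$. So
$\cF$ leads to each of its members, and Generalized Loop fails.

Given fewer than $\kappa$ arguments, let $I$ be the set of those $\gamma$
for which $\{\gamma\}$ is among them. For $\gamma\in I$, let $\gamma'$ be
the least ordinal above $\gamma$ that is not in $I$. Since $|I|<\kappa$, we
have $\gamma'<\kappa$. Place $\{s\}$ below all other models, and put
\[
[\gamma,\gamma']\prec[\alpha,\gamma]\qquad(\alpha<\gamma,\ \gamma\in I).
\]
As $\gamma'\notin I$, only $\{s\}$ is below $[\gamma,\gamma']$. So $\prec$
is a well-founded strict partial order. Two comparable intervals meet in a
single point, which lies in $I$. Hence $\min(\wh A)=\wh A$, except that
\[
\min(\wh\emptyset)=\wh s,\qquad
\min(\wh{\{\gamma\}})=\wh{\{\gamma,\gamma+1\}}\quad(\gamma\in I).
\]
This order preserves definability, and its operation agrees with $\cC$ on
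the given arguments. That operation satisfies Inclusion, Idempotence and
Chain Monotonicity, by Theorems~\ref{the:dp} and~\ref{the:fin}. Each
instance of these properties involves only finitely many arguments, so
$\cC$ satisfies them too. By Lemma~\ref{le:one}, it is a Lehmann operation.

3. Let $\cL=\{1,2,3,s\}$, and let $\cC$ be the operation of the list
\[
\{s\},\ \{3\},\ \{2,3\},\ \{1,2\},\ \{1,3\},\ \{1,2,3\},\ \cL.
\]
Inclusion, Generalized Loop and Idempotence hold by
Theorem~\ref{the:total} and Lemma~\ref{le:loop}.
Condition~(\ref{eq:one}) is immediate if $\cC(B)=B$, or if $B$ contains $s$
and a number. If $B=\emptyset$, then $\cC(A)=\{s\}=\cC(B)$. There remains
$B=\{k\}$ with $k\in\{1,2\}$, where $A\subseteq\{k,k+1\}$. If
$A=\emptyset$, then $s,k\in D$ and $\cC(D)=\cL$. Otherwise
$k+1\in\cC(A)\subseteq D$. So~(\ref{eq:one}) holds. Chain Monotonicity
fails for $B_0=\{1\}$, $B_1=\{2\}$, $A=\{3\}$ and $D=\{1,3\}$.
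\QED

By part 2, the operations of Theorem~\ref{the:total} or of
Theorem~\ref{the:dp} on a language of infinite cardinality $\kappa$ cannot
be characterized by any conditions whose instances each inspect fewer than
$\kappa$ values of $\cC$. By part 1, $\kappa$ values suffice.

The case $\kappa=3$ is a Lehmann operation on four formulas that no
qualitative measure defines. Thus the identification of the two families in
the conclusion of~\cite{Leh01} fails without the assumption that all sets
are definable. Part 3 shows that Theorem~\ref{the:dp} is not obtained by
conjoining the conditions of Theorems~\ref{the:leh} and~\ref{the:total}.

\subsection{Connectives}
Let $P$ be a non-empty set of atoms, and let $\cL$ now be its closure under
$\wedge,\neg,\vee,\to$. Lehmann's rules for an operation $\cC'$ on $\cL$
are:
\[
\begin{array}{ll}
(\wedge) & \cC'(A,a\wedge b)=\cC'(A,a,b)\\
(\neg1) & \cC'(A,a,\neg a)=\cL\\
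(\neg2) & \cC'(A,\neg a)=\cL\Rightarrow a\in\cC'(A)\\
(\vee1) & \cC'(A,a)\cap\cC'(A,b)\subseteq\cC'(A,a\vee b)\\
(\vee2) & a\in\cC'(A)\mbox{ or }b\in\cC'(A)\Rightarrow a\vee b\in\cC'(A)\\
(\to1) & b\in\cC'(A,a)\Rightarrow a\to b\in\cC'(A)\\
(\to2) & b\in\cC'(A,a,a\to b).
\end{array}
\]
They hold whenever $\cC'$ is defined by a choice function on models that
obey the truth tables \cite[Section~8.2]{Leh01}. A
{\em classical extension} of an operation $\cC$ on $P$ is a Lehmann
operation $\cC'$ on $\cL$ that satisfies these rules and has
$\cC(A)=P\cap\cC'(A)$ for all $A\subseteq P$.

We identify valuations with subsets of $P$. In the product topology $2^P$
is compact, and its closed sets are the sets definable in $\cL$.

The lists of Theorem~\ref{the:total} give operations on $\cL$ at once, but
the intersection of these need not preserve definability. We shall instead
merge the lists into a single order. No compactness is required of $\cC$.

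\begin{theorem}
\label{the:ext}
Let $\cC$ be an operation on an arbitrary set $P$ of atoms that satisfies
Inclusion and Generalized Loop. There is a linear order on $2^P$ in which
every non-empty closed set has a least element, and in which $\cC(A)$ is
the least superset of $A$, for every $A\subseteq P$.

Consequently $\cC$ has a weakly compact classical extension $\cC'$ that
also satisfies Rational Monotonicity: $\cC'(\cC'(A),B)\ne\cL$ implies
$\cC'(A)\subseteq\cC'(A,B)$.
\end{theorem}
\proof
By Theorem~\ref{the:total}, $\cC(A)=\bigcap_{i<\mu}\sigma_i(A)$ for some
lists $\sigma_i$ of subsets of $P$ and some ordinal $\mu$. For $i<\mu$, let
$r_i(v)$ be the first position at which $\sigma_i$ includes $v$. Enumerate
$P$ as $(p_j)_{j<\nu}$. Let $r_{\mu+j}(v)$ be $0$ if $p_j\in v$, and $1$
otherwise. Order the valuations lexicographically by the sequences
$(r_i(v))_{i<\mu+\nu}$. The last $\nu$ coordinates distinguish valuations,
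so the order is linear.

If $Y$ is non-empty and closed, so is the set of its elements at which
$r_i$ is least. This is clear for $i\ge\mu$. For $i<\mu$, let $\alpha$ be
the least value and $S$ the term of $\sigma_i$ at position $\alpha$. The
set in question is $\{v\in Y\mid v\subseteq S\}$, which is closed.

Given a non-empty closed $X$, put $X_0=X$. Let $X_{i+1}$ be the set of
elements of $X_i$ at which $r_i$ is least, and take intersections at limit
stages. By compactness all these sets are non-empty and closed. All
elements of $X_i$ agree on the coordinates below $i$. So $X_{\mu+\nu}$ is a
singleton, and its element is the least element of $X$.

Now take $X=\{v\mid A\subseteq v\}$. For $v\in X$ and $i<\mu$ we have
$r_i(v)\ge r_i(A)$, with equality iff $v\subseteq\sigma_i(A)$. Thus $A$
minimizes all these coordinates at once, and
\[
X_\mu=\{v\mid A\subseteq v\subseteq\cC(A)\}.
\]
In this set $\cC(A)$ minimizes all the remaining coordinates at once. It is
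therefore the least element of $X$.

The order is smooth. It preserves definability, because singletons are
closed. By Theorem~\ref{the:leh} it defines a Lehmann operation $\cC'$ on
$\cL$. This operation satisfies the rules and, by the last paragraph,
extends $\cC$. We have $\cC'(A)=\cL$ iff $A$ is unsatisfiable, so $\cC'$ is
weakly compact. If $\cC'(A)\cup B$ is satisfiable, the least model of $A$
satisfies $B$, and is the least model of $A\cup B$. This gives Rational
Monotonicity.
\QED

For the converse we need to analyse an extension that may not be weakly
compact. In the next lemma, $\cM=2^P$.

\begin{lemma}
\label{le:g}
Let $\cC'$ be a Lehmann operation on $\cL$ that satisfies the rules. Then
$g(\wh A)=\wh{\cC'(A)}$ is a well-defined map on closed sets, it satisfies
Contraction, and $\cC'(A)=\ov{g(\wh A)}$. For closed $X\subseteq Y$:
\begin{enumerate}
\item[(a)] if $g(Y)\subseteq X$, then $g(X)=g(Y)$;
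\item[(b)] if $v\in X$ is an isolated point of $g(Y)$, then $v\in g(X)$.
\end{enumerate}
\end{lemma}
\proof
We first show that every theory $T$ is closed under classical consequence.
Let $a\notin T$, and let $\Gamma$ be a finite set that contains $a$ and is
closed under subformulas. If $V$ is a theory and $b\notin V$, then by
$(\neg2)$ the theory $\cC'(V,\neg b)$ is different from $\cL$. Use this
first for $a$ and then for the other members of $\Gamma$. We obtain a
theory $V\ne\cL$ that includes $T\cup\{\neg a\}$ and contains $b$ or
$\neg b$ for every $b\in\Gamma$.

By $(\neg1)$, $V$ never contains both. For $b\in\Gamma$, the set
$\cC'(V,b)$ is $V$ if $b\in V$, and is $\cL$ otherwise. It follows that
membership in $V$ obeys the truth tables on $\Gamma$:
\begin{itemize}
\item By $(\wedge)$, $b\wedge c\in V$ iff $b,c\in V$.
\item If $b$ or $c$ is in $V$, then $b\vee c\in V$ by $(\vee2)$. If neither
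is, then $\cC'(V,b\vee c)=\cL$ by $(\vee1)$, so $b\vee c\notin V$.
\item If $b\notin V$ or $c\in V$, then $c\in\cC'(V,b)$, and $b\to c\in V$
by $(\to1)$. If $b$ and $b\to c$ are in $V$, so is $c$, by $(\to2)$.
\end{itemize}
So the valuation $V\cap P$ satisfies $T\cap\Gamma$ but not $a$. Since
$\Gamma$ may include any finite part of $T$, compactness shows that $T$
does not entail $a$.

Hence $A\subseteq\ov{\wh A}\subseteq\cC'(A)$, and
$\cC'(A)=\cC'(\ov{\wh A})$ by Cumulativity. The first assertions follow.
In (a) we have $\ov Y\subseteq\ov X\subseteq\cC'(\ov Y)$, and Cumulativity
applies again.

For (b), let $T=\cC'(\ov Y)$, and choose a formula $b$ whose only model in
$g(Y)=\wh T$ is $v$. Then $\neg b\notin T$, so $\cC'(T,\neg\neg b)\ne\cL$
by $(\neg2)$. The only model of $T\cup\{\neg\neg b\}$ is $v$, so
$\cC'(\ov v)\ne\cL$. As $\cC'(\ov v)$ is classically closed and includes
$\ov v$, it equals $\ov v$. Now~(\ref{eq:one}), with $A=\ov Y$, $B=\ov X$
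and $D=\ov v$, gives $\cC'(\ov X)\subseteq\ov v$. That is, $v\in g(X)$.
\QED

\begin{theorem}
\label{the:conv}
\begin{enumerate}
\item An operation on a finite set $P$ has a classical extension iff it
satisfies Inclusion and Loop. In particular, some Lehmann operation on four
atoms has none.
\item On a countably infinite set $P$ there is a weakly compact Lehmann
operation that satisfies Chain Monotonicity and Loop, and has no classical
extension.
\end{enumerate}
\end{theorem}
\proof
1. Sufficiency follows from Lemma~\ref{le:loop} and
Theorem~\ref{the:ext}. Conversely, let $\cC'$ be a classical extension of
$\cC$. All sets of valuations are closed and all points are isolated, so
the map $g$ of Lemma~\ref{le:g} is a total choice function. With
satisfaction restricted to atoms, it defines $\cC$. Apply
Theorem~\ref{the:total} and Lemma~\ref{le:loop}. The example is the case
$\kappa=3$ of Theorem~\ref{the:size}.

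2. Let $Q=\{q_1,q_2,\dots\}$, $Q_n=\{q_1,\dots,q_n\}$ and
$P=Q\cup\{p_n,s_n\mid n\ge0\}$. Take the models
\[
z_n=\{s_n\}\cup Q_n\ \ (n\ge0),\qquad
x_n=\{p_n,p_{n+1}\}\cup Q_n\ \ (n\ge1),
\]
together with $x_0=\{p_0,p_1\}\cup Q$. Order them linearly by
\[
z_0\prec z_1\prec z_2\prec\ \cdots\ \prec x_2\prec x_1\prec x_0.
\]
A set of atoms containing some $p_n$ or $s_n$ has at most two models. A
finite subset of $Q$ has some $z_n$ as a model, and an infinite one has only
$x_0$. So every non-empty definable set has a least element. No model
includes another, so singletons are definable. Thus the order is smooth and
preserves definability. Its operation $\cC$ is a Lehmann operation by
Theorem~\ref{the:leh}, and satisfies Chain Monotonicity and Loop by
Theorem~\ref{the:fin} and the remark after it. A set with no model contains
some $p_n$ or $s_n$, and hence has a subset of at most three atoms with no
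model. So $\cC$ is weakly compact. Note that $\cC(p_{n+1})=x_{n+1}$ and
$\cC(Q)=x_0$.

Suppose $\cC'$ is a classical extension, and take $g$ from
Lemma~\ref{le:g}. From here on, $\wh A$ is computed in $2^P$. If
$A\subseteq P$ and $\cC(A)=x_n$, then
\begin{equation}
\label{eq:pt}
x_n\in g(\wh A)\subseteq\{x_n,P\}.
\end{equation}
Indeed $\cC'(A)=\cC'(x_n)$ by Cumulativity. For atoms $a,b\notin x_n$ we
have $b\in\cC(x_n,a)=P$, so $a\to b\in\cC'(A)$ by $(\to1)$. This gives the
inclusion. The membership follows because $P\cap\cC'(A)\ne P$.

Let $Y_n=\{x_n,x_{n+1},P\}$ and $Z=\{Q,x_0,P\}$. By~(\ref{eq:pt}) and
Lemma~\ref{le:g}(a), $g(Y_n)=g(\wh{p_{n+1}})$ and $g(Z)=g(\wh Q)$. Hence
\[
x_n\notin g(Y_n),\qquad Q\notin g(Z),\qquad x_0\in g(Z).
\]
The sequence $x_n$ converges to $Q$, so
$X=\{x_n\mid n\ge0\}\cup\{Q,P\}$ is closed, and each $x_n$ is isolated in
it. By Lemma~\ref{le:g}(b), no $x_n$ is in $g(X)$. So $g(X)$ is finite, and
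(b) now gives $Q\notin g(X)$. Thus
$g(X)\subseteq\{P\}\subseteq Z\subseteq X$. By (a), $g(Z)=g(X)$, which
contradicts $x_0\in g(Z)$.
\QED

Part 1 refutes~\cite[Theorem~7]{Leh01}, which asserts that every Lehmann
operation on finitely many atoms has a classical extension. The proof given
there takes all sets of models to be definable, and they need not be
definable by sets of atoms. Lehmann asked whether weak compactness suffices
for an extension over infinitely many atoms. Part 2 shows that it does not,
even after Loop is added. Theorem~\ref{the:ext} gives a hypothesis that does
suffice.

For infinite $P$ that hypothesis is not necessary. Let
$P=\{s,p_0,p_1,\dots\}$ and $y_n=\{p_n,p_{n+1}\}$, and use only the
valuations
\[
\{s\}\prec\emptyset\prec\cdots\prec y_1\prec y_0.
\]
Every non-empty closed set of them has a least element, so the order
defines a classical extension of its restriction $\cC$ to $P$. But
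$\cC(p_n)=y_n$ and $\cC(p_n,p_{n+1},p_{n+2})=P$. The family of all sets
that contain some $p_n$ therefore leads to each of its members, and
Generalized Loop fails.

\section{Comparison with previous work}
\label{sec:prev}
The closest result after~\cite{Leh01} is in Lehmann's sequel~\cite{Leh02}.
It represents the cumulative operations by functions defined on all sets of
models, but gives up Coherence. It obtains conservative extensions by
conjunction and negation, without the rule $(\vee1)$ and without
Conditional or Threshold Monotonicity. Theorems~\ref{the:total}
and~\ref{the:dp} keep Coherence, and Theorem~\ref{the:ext} keeps all the
rules and all five properties, under a stronger hypothesis on the operation.

Smooth relations were matched with Cumulativity, and smooth partial orders
with Loop, by Makinson~\cite{Mak89,Mak94} and by Kraus, Lehmann and
Magidor~\cite{KLM}. For a finite language, the equivalence of conditions 1
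and 4 of Theorem~\ref{the:total} is essentially theirs. Lehmann and
Magidor~\cite{LM} observed that smooth models cannot always be replaced by
well-founded ones. Theorem~\ref{the:total} says exactly when an operation
has a well-founded model, with satisfaction unrestricted. We know of no
earlier characterization of this class.

Theorem~\ref{the:fin} is the result closest to known ones. Its relation on
theories is a variant of the canonical orders of~\cite{KLM,FL}. Chain
Monotonicity is a syntactic form of some finite instances of Schlechta's
conditions $(\mu Cumt\,\alpha)$~\cite{Sch06,GS}. Those papers fix the set of
models, allow copies, and show that Cumulativity splits into infinitely many
conditions when the domain is not closed under unions.
Theorem~\ref{the:size} is in the same spirit, and also in that of
Schlechta's proof~\cite{Sch04} that preferential consequence without
preservation of definability has no characterization of bounded size.

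The construction~(\ref{eq:F}) has several ancestors. Testing a family of
rules on the models that satisfy some premise and violate no rule goes back
to Adams~\cite{Adams}. Schlechta~\cite{Sch06} uses hulls $H(U)$, built
inductively from below. Ours is the greatest absorbed family, and this is
what gives Local Monotonicity on all sets. Danilov and Koshevoy~\cite{DK}
study, on finite sets, the largest path-independent function below a given
one. Total choice functions are the path-independent functions of Social
Choice, and Beklemishev~\cite{Bek} has recently related them to scattered
pretopologies and to a modal logic. That work starts from a total function,
whereas our problem is to decide whether one exists.

\section{Conclusion}
\label{sec:conc}
Under Inclusion and Idempotence, one property governs the domain on which a
definability-preserving choice function can be found. Joint Monotonicity
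for one-element families, finite families and all families corresponds to
the definable sets, their finite unions and all sets. The three classes are
distinct. Without preservation of definability, total choice functions,
qualitative measures and well-founded orders define the same operations,
those that satisfy Inclusion and Generalized Loop. All these operations
admit the classical connectives conservatively.

We have not characterized the operations on infinitely many atoms that have
a classical extension. Inclusion with Generalized Loop is sufficient but not
necessary, and Inclusion with Loop is not sufficient. Nor have we
characterized the operations defined by well-founded orders that preserve
definability.

\end{document}
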